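\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\xm}{x^{\otimes m}}
\newcommand{\kxm}{\ket{x}^{\otimes m}}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\gea}{\stackrel{+}{>}}
\newcommand{\eqa}{\stackrel{+}{=}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Quantum Kolmogorov Complexity of Multiple Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vit\'anyi's quantum Kolmogorov complexity charges for a classical program
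and for the negative log-fidelity of its output. Vit\'anyi placed the
largest complexity of $m$ copies of an $n$-qubit pure state between
$\log D$ and about $4\log D$, where $D=\binom{m+2^n-1}{m}$.
We show that, with $n$ and $m$ given, it is at least $\log D+n-3$ and at
most $\log D+n+\log\log(2\min\{m,2^n\})+O(1)$.
This determines it up to an additive constant when either $m$ or $n$ is
bounded. The lower bound comes from an inequality for families of
homogeneous polynomials whose constant does not depend on the degree.
The extra $n$ bits are due to exceptional states: for a uniformly random
state the complexity of the copies is concentrated at $\log D$.
We also show that, up to an additive constant, the complexity of every pure
state is at most twice its lower algorithmic entropy in the sense of
G\'acs. The previous factor was four, and two is optimal.
\end{abstract}

\begin{IEEEkeywords}
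Algorithmic entropy, homogeneous polynomials, quantum cloning,
quantum Kolmogorov complexity, symmetric subspace.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ classical} string can be repeated any given number of
times at no cost in Kolmogorov complexity. For a pure quantum state this
is false, and the cost of repetition is one way to measure how strongly an
individual state resists cloning. How large can this cost be?

We study the question for the complexity $K$ of Vit\'anyi \cite{Vi01}.
A description of a state $\ket{x}$ is a classical program $p$ that computes
some state $\ket{z}$, and its cost is
$l(p)+\lceil-\log|\ip{z}{x}|^2\rceil$. Throughout, $\log$ is the binary
logarithm, $n,m\geq1$, and
\[
N=2^n,\qquad D=\binom{m+N-1}{m},\qquad
\Lambda=\log\log(2\min\{m,N\}).
\]
The number $D$ is the dimension of the space spanned by the $m$-fold
copies $\kxm$ of $n$-qubit states. The signs $\lea,\gea,\eqa$ denote
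relations that hold up to an additive constant depending only on the
reference machine.

{\bf Multiple Copies:}
The Multiples Theorem of \cite{Vi01} bounds the largest complexity $K^+$
of an $m$-fold copy by
\begin{equation}\label{eq.old}
\log D\leq K^+\lea 4[K(m)+\log D]+2\log[K(m)+\log D].
\end{equation}
Our main result, Theorem~\ref{theo.main}, improves both sides. When $n$
and $m$ are given it reads
\begin{equation}\label{eq.new}
\log D+n-3\;\leq\;\max_{\ket{x}}K(\kxm\mid n,m)\;\lea\;\log D+n+\Lambda .
\end{equation}
When only $n$ is given, both sides increase by $K(m\mid n)$, up to a
constant. The gap of about $3\log D$ in (\ref{eq.old}) is thus reduced to
$\Lambda+O(1)$. We have $\Lambda\leq\log(n+1)$ for every $m$, and
$\Lambda\leq\log\log 2m$ for every $n$. We do not determine whether the
term $\Lambda$ is needed when both parameters grow.

The lower bound cannot be obtained by averaging over the uniform measure:
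given $n$ and $m$, the copies of a random state have complexity
concentrated at $\log D$ (Theorem~\ref{theo.typical}). We find a state that
costs $n$ more bits by a maximum principle for a heat equation on the
sphere (Lemma~\ref{lem.small}).

{\bf Density Matrices:}
The factor four in (\ref{eq.old}) is inherited from G\'acs \cite{Ga01}.
He defined an algorithmic entropy $Kg$ by means of a universal
semi-density matrix, and proved $Kg\lea K\lea4Kg+2\log Kg$. In
Theorem~\ref{theo.two} we prove that every pure state satisfies
\[
K(\ket{x})\lea2Kg(\ket{x}).
\]
The factor two cannot be lowered for general states. For copies it can be
lowered to one at an additive cost: given $n$ and $m$, the complexity of
every individual $\kxm$ exceeds its entropy by at most $n$ plus
logarithmic terms (Theorem~\ref{theo.indiv}).

{\bf Related Work:}
The quantity $\log D$ first appeared in this subject in the work of
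Berthiaume, van Dam and Laplante on qubit descriptions \cite{BDL01}. It
also governs the largest algorithmic entropy of copies \cite{Ga01}.
Running the basis argument of \cite{Vi01} inside the span of the copies
gives the easy bound $K(\kxm\mid n,m)\lea2\log D$. For one copy the upper
bound $2n$ is in \cite{Vi01}, and G\'acs \cite{Ga01} proved the lower bound
$2n-2\log n$ for large $n$. The case $m=1$ of (\ref{eq.new}) closes this
gap. Epstein \cite{Ep15} bounded $K$, up to logarithmic terms, by $Kg$ plus
the mutual information between an encoding of the state and the halting
sequence. Our bounds involve no such term.

The case of linear forms in Lemma~\ref{lem.small} follows, with another
constant, from the volume estimate of Ball and Pajor for intersections of
slabs \cite{BP90}. For higher degrees the sets involved are not convex, and
we know of no earlier form of the inequality. In the proof we move only in
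directions annihilated by the differentials of the currently large
polynomials. Moving in this way is familiar from the discrepancy walk of
Lovett and Meka \cite{LM15} and, for holomorphic constraints, from
Klartag's complex waist inequality \cite{Kl17}. Our upper bounds for
copies use $\epsilon$-nets \cite{HW87,BEHW89} and Rogers' method of
repairing a random covering \cite{Ro57}.

\section{Machine Model}

The standard facts we use are stated in the Appendix as (F1)--(F5).
A vector or matrix is {\em elementary} if its entries are algebraic
numbers. We fix a universal prefix machine $U$ with a classical auxiliary
input $y$. We write $U(p,y)=\ket{z}$ if the output lists the coordinates of
an elementary unit vector $\ket{z}\in(\C^2)^{\otimes\ell}$. In particular,
the output determines the number $\ell$ of qubits. This classical
formulation appears in both \cite{Vi01} and \cite{Ga01}. For finite
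classical objects, $K$ denotes prefix complexity \cite{LV97}.

\begin{definition}
For a pure state $\ket{x}$ of $\ell$ qubits, let
\[
K(\ket{x}\mid y)=\min\{l(p)+\lceil-\log|\ip{z}{x}|^2\rceil:
U(p,y)=\ket{z}\},
\]
\[
\mu_{\ell,y}=\sum_{p:\,U(p,y)=\ket{z}}2^{-l(p)}\ket{z}\bra{z},\qquad
Kg(\ket{x}\mid y)=-\log\ev{x}{\mu_{\ell,y}},
\]
where $p$ ranges over the programs whose output has $\ell$ qubits.
An empty condition is omitted.
\end{definition}

When $y$ specifies the dimension, $\mu_{\ell,y}$ is within a constant
factor of G\'acs's universal semi-density matrix
\cite[Theorem~2]{Ga01}. By Kraft's inequality,
$\sum_\ell\Tr\mu_{\ell,y}\leq1$. Dovetailing the programs gives a computable
nondecreasing sequence of elementary partial sums converging to
$\mu_{\ell,y}$.

It is convenient to absorb the weight of a program into the length of the
vector it computes.

\begin{lemma}\label{lem.code}
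Suppose that a fixed algorithm, on input $(u,y)$, enumerates elementary
vectors $v_1,v_2,\ldots$ with $\sum_j\|v_j\|^2\leq1$. Then, for every $j$
and every state $\ket{x}$ with the same number of qubits as $v_j$,
\[
K(\ket{x}\mid y)\lea K(u\mid y)-\log|\ip{v_j}{x}|^2 .
\]
Here the constant also depends on the algorithm.
\end{lemma}

\begin{proof}
Discard zero vectors. By (F1), the state $v_j/\|v_j\|$ has a program of
length $\lea-\log\|v_j\|^2$ given $(u,y)$. Precede it by a shortest
program for $u$ given $y$. The fidelity of the output with $\ket{x}$ is
$|\ip{v_j}{x}|^2/\|v_j\|^2$.
\end{proof}

\begin{remark}
The quantum Turing machines of \cite{Vi01} give the same complexity up to
a constant, for classical $y$. Their transition amplitudes are rational, so
a classical machine can simulate them exactly. Conversely, write an
elementary $\ell$-qubit state as $z=a+ib$ with $a,b$ real. One of $a,b$,
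when normalized, has overlap at least $|\ip{z}{x}|/2$ with the target, and
a quantum machine can prepare it within distance $2^{-2\ell-2}$. This
loses $O(1)$ bits if $|\ip{z}{x}|\geq2^{-2\ell}$. Smaller overlaps can be
ignored, since basis states give $K(\ket{x}\mid y)\lea4\ell$ in both
models.
\end{remark}

\section{Classical Descriptions of States and Their Copies}

We write $d=N-1$, and let $\sigma$ be the uniform probability measure on
the unit sphere $\Sph$ of $\C^N$. The {\em symmetric subspace} is the span
of the vectors $\xm$, and $\Pi$ is the orthogonal projection onto it.

\subsection{Upper Bound on Complexity}

If the eigenvectors of $\mu_{\ell,y}$ were available, they would be the
natural outputs to use. G\'acs pays for a good approximation of the matrix
with extra program bits. We avoid that payment by collecting eigenvectors
while the matrix is being enumerated.

\begin{theorem}[Upper Bound]\label{theo.two}
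For every pure state $\ket{x}$ and every string $y$,
\[
Kg(\ket{x}\mid y)\leq K(\ket{x}\mid y)\lea2Kg(\ket{x}\mid y).
\]
\end{theorem}

\begin{proof}
The first inequality holds because a sum of nonnegative terms is at least
each of its terms. For the second, fix $\ell$ and $y$, write
$\mu=\mu_{\ell,y}$, and let $\mu^{(t)}$ be its partial sums.

For each $k\geq0$ we maintain an orthonormal list $B_k$, initially empty,
with span $V_k$. Put $V_{-1}=\{0\}$. At stage $t$ we perform the following
steps for $k=0,1,\ldots,t$ in turn.

{\bf Step 1:} Extend $B_k$ to an orthonormal basis of $V_k+V_{k-1}$.

{\bf Step 2:} While the compression of $\mu^{(t)}$ to $V_k^\perp$ has an
eigenvalue greater than $2^{-k}$, append a corresponding unit eigenvector
to $B_k$.

All vectors can be chosen elementary and computed exactly. Each list
eventually stops growing. The final spaces satisfy
$\{0\}=V_0\subseteq V_1\subseteq\cdots$ and
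\begin{equation}\label{eq.perp}
\|\mu^{1/2}u\|\leq2^{-k/2}\|u\|\qquad\text{for }u\perp V_k .
\end{equation}
We claim that
\begin{equation}\label{eq.budget}
\sum_k2^{-k}\dim V_k\leq4e\Tr\mu .
\end{equation}

Let $\nu_1\geq\nu_2\geq\cdots$ be the eigenvalues of $\mu$, and put
$\gamma_j=(\nu_1\cdots\nu_j)^{1/j}$. Fix $k$, and let $z_1,\ldots,z_r$,
with $r=r_k$, be the vectors appended to $B_k$ in Step~2, in order.
Suppose $z_j$ was appended at stage $t_j$. Every later $z_i$ lies in the
subspace to which $\mu^{(t_j)}$ was then compressed, and is orthogonal to
the eigenvector $z_j$. Hence $\bra{z_i}\mu^{(t_j)}\ket{z_j}=0$ for $i>j$.
For every $u=z_j+\sum_{i>j}c_iz_i$ it follows that
\[
\ev{u}{\mu}\geq\ev{u}{\mu^{(t_j)}}\geq\ev{z_j}{\mu^{(t_j)}}>2^{-k}.
\]
So the squared distance from $\mu^{1/2}z_j$ to the span of the later
vectors $\mu^{1/2}z_i$ exceeds $2^{-k}$. The product of these squared
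distances is the Gram determinant $\det(\bra{z_i}\mu\ket{z_j})_{i,j}$.
Since the $z_j$ are orthonormal, this determinant is at most
$\nu_1\cdots\nu_r$ by eigenvalue interlacing. Thus $\gamma_r>2^{-k}$ if
$r\geq1$. The sequence $\gamma_j$ is nonincreasing, so
$r_k\leq\#\{j:\gamma_j>2^{-k}\}$. By (F2),
\[
\sum_k2^{-k}r_k\leq\sum_j\ \sum_{k:\,2^{-k}<\gamma_j}2^{-k}
\leq2\sum_j\gamma_j\leq2e\Tr\mu .
\]
The space $V_k$ is spanned by the vectors appended in Step~2 at levels up
to $k$. Hence $\dim V_k\leq r_0+\cdots+r_k$, and (\ref{eq.budget}) follows.

Now run the construction for all $\ell$ in parallel, and output
$2^{-k/2}z/4$ whenever a vector $z$ enters a list $B_k$. By
(\ref{eq.budget}), the squared norms sum to at most $4e/16<1$. For a state
$\ket{x}$ of $\ell$ qubits, Lemma~\ref{lem.code} gives
\[
K(\ket{x}\mid y)\lea-\log\delta,\qquad
\delta=\sup_{k,\ z\in B_k}2^{-k}|\ip{z}{x}|^2 .
\]
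Let $Q_k$ be the projection onto $V_k$. As $\dim V_k\leq16\cdot2^k$, we
have $\|Q_kx\|\leq2^{k+2}\sqrt\delta$. Apply (\ref{eq.perp}) to each term
of $x=\sum_{k=1}^q(Q_k-Q_{k-1})x+(x-Q_qx)$. With $s=\ev{x}{\mu}$ this gives
\[
\sqrt s\leq\sum_{k=1}^q2^{-(k-1)/2}\,2^{k+2}\sqrt\delta+2^{-q/2}
\leq20\cdot2^{q/2}\sqrt\delta+2^{-q/2}.
\]
Take $q=\lceil\log(4/s)\rceil$. Then $\sqrt s/2\leq20\sqrt{8\delta/s}$, so
$\delta\geq s^2/12800$. Since $Kg(\ket{x}\mid y)=-\log s$, the theorem
follows.
\end{proof}

\subsection{Incompressibility}

We first locate the complexity of the copies of a typical state.

\begin{theorem}[Typical States]\label{theo.typical}
There is a constant $c$ such that, for all integers $n,m,t\geq1$,
\begin{align*}
\sigma\{x:K(\kxm\mid n,m)\leq\log D-t\}&\leq2^{-t},\\
\sigma\{x:K(\kxm\mid n,m)>\log D+t+2\log t+c\}&\leq2^{-2^t}.
\end{align*}
\end{theorem}

\begin{proof}
By (F3) and Kraft's inequality, the mean of $2^{-K(\kxm\mid n,m)}$ is at
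most $1/D$. Markov's inequality gives the first bound.

For the second, take $r=2^t$ independent standard complex Gaussian vectors
$g_j$ in the symmetric subspace. Call $x$ {\em covered} if
$|\ip{g_j}{\xm}|>1/2$ for some $j$. A fixed $x$ is uncovered with
probability $(1-e^{-1/4})^r<4^{-r}$. So the uncovered set has measure at
least $2^{-r}$ with probability less than $2^{-r}\leq1/4$. Also,
$\sum_j\|g_j\|^2\geq2rD$ with probability at most $1/2$. Hence some family
has $\sum_j\|g_j\|^2<2rD$ and covers a set of measure greater than
$1-2^{-r}$.

The covered measure is lower semicontinuous in the family, by Fatou's
lemma, so we may take all real and imaginary parts rational. For such a
family the covered set is effectively open, and its measure can be
approximated from below. A dovetailed search therefore finds a suitable
family from $n,m,t$. Apply Lemma~\ref{lem.code} to the vectors
$g_j/\sqrt{2rD}$, with $u=t$, and use $K(t\mid n,m)\lea2\log t$.
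\end{proof}

\begin{remark}
In particular, for one copy the typical value of $K(\ket{x}\mid n)$ is
$n+O(1)$. The remarks in \cite{Vi01,Ga01} that it is typically close to
$2n$ do not hold for the uniform measure.
\end{remark}

The overlap $\ip{z}{\xm}$ is a homogeneous polynomial of degree $m$ in
$x$. A state whose copies are complex is therefore a point at which many
polynomials are small. Averaging gives a point where every squared modulus
is at most the sum of the mean squares. The next lemma gains a factor
proportional to the dimension, whatever the degree.

\begin{lemma}\label{lem.small}
Let $N\geq2$ and $m\geq1$. Let $(P_i)$ be a finite or countable family of
holomorphic homogeneous polynomials of degree $m$ on $\C^N$, with
$W=\sum_i\int|P_i|^2\,d\sigma<\infty$. Then there is an $x\in\Sph$ such
that
\[
|P_i(x)|^2\leq\frac{4W}{N-1}\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
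By compactness of $\Sph$ it suffices to treat finite families. Put
$f_i=|P_i|^2$ and $S=\sum_if_i$. If $S$ vanishes somewhere on $\Sph$ we are
done, so assume that $S_{\min}=\min_\Sph S>0$.

{\bf Step 1: The Laplacian.}
Let $\mathcal C$ be the cone of finite sums of functions $|P|^2$, with $P$
holomorphic and homogeneous of degree $m$. Its real span $\mathcal V$ is
finite-dimensional. The elements of $\mathcal C$ are the functions
$\ev{\xm}{A}$ with $A$ positive semidefinite on the symmetric subspace. By
(F3) the integral of such a function is $\Tr A/D$, so $\mathcal C$ is
closed. On $\mathcal V$ define
\[
\Phi F=\|x\|^2\sum_{a=1}^N
\frac{\partial^2F}{\partial x_a\,\partial\bar x_a},
\qquad
LF=\frac{\Phi F-m(m+d)F}{md}.
\]
Since $\Phi|P|^2=\sum_{a,b}|x_b\,\partial P/\partial x_a|^2$, the operator
$\Phi$ preserves $\mathcal C$. By the exponential series, so does
$e^{sL}=e^{-s(m+d)/d}e^{s\Phi/(md)}$ for $s\geq0$. The monomial formula in
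(F3) gives
$\sum_a\int|\partial P/\partial x_a|^2d\sigma=m(m+d)\int|P|^2d\sigma$.
Thus $\int LF\,d\sigma=0$, and $e^{sL}$ preserves integrals.

For $x\in\Sph$ and $v\in\C^N$, let
\[
H_xF(v)=\partial_t\partial_{\bar t}F(x+tv)\big|_{t=0},
\]
where $t$ is a complex variable. For $F=|P|^2$ this is
$|\partial_vP(x)|^2$, where $\partial_v=\sum_av_a\,\partial/\partial x_a$.
So $H_xF$ is a positive semidefinite Hermitian form for every
$F\in\mathcal C$. Its trace is $\Phi F(x)$, and Euler's identity gives
$H_xF(x)=m^2F(x)$. Its trace on the $d$-dimensional space $x^\perp$ is
therefore
\begin{equation}\label{eq.trace}
\Tr_{x^\perp}H_xF=md\,\bigl(LF(x)+F(x)\bigr).
\end{equation}
In particular, $LF\geq-F$ on $\Sph$ for $F\in\mathcal C$.

{\bf Step 2: Smoothing the sum.}
For $s\geq0$ put
\[
T_s=e^{sL}S+\frac12\int_0^se^{-u/2}\,e^{(s-u)L}S\,du .
\]
Then $T_s\in\mathcal C$, $T_0=S$, and
\begin{equation}\label{eq.heat}
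\partial_sT_s=LT_s+\tfrac12e^{-s/2}S,\qquad
\int T_s\,d\sigma=(2-e^{-s/2})W<2W .
\end{equation}
From $LT_s\geq-T_s$ we get $\partial_s(e^sT_s)\geq\frac12e^{s/2}S$ on
$\Sph$. Integration gives
\begin{equation}\label{eq.major}
T_s\geq e^{-s/2}S>0\qquad\text{on }\Sph .
\end{equation}

{\bf Step 3: A penalized minimum.}
Fix $\beta>0$, and define
\[
h(s)=\frac{4W}{d}\,e^{s/2},\qquad
\phi(u)=\beta\,(\max\{u-1,0\})^3,\qquad
\Psi(x,s)=\ln T_s(x)+\sum_i\phi\Bigl(\frac{f_i(x)}{h(s)}\Bigr).
\]
The function $\phi$ is nondecreasing and twice continuously
differentiable. Choose $\tau>0$ with $h(\tau)\geq\max_\Sph S$, and let
$(x,s)$ minimize $\Psi$ on $\Sph\times[0,\tau]$. At time $\tau$ all
penalties vanish, so (\ref{eq.heat}) shows that
\begin{equation}\label{eq.min}
\Psi(x,s)<\ln(2W),\qquad\text{and hence}\qquad T_s(x)<2W .
\end{equation}

{\bf Step 4: The minimum occurs at $s=0$.}
In this step all functions are evaluated at the minimizer $(x,s)$. Let
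\[
I=\{i:f_i>h\},\qquad k=|I|,\qquad
Z=\sum_{i\in I}\phi'(f_i/h)\,f_i/h\geq0 .
\]
From $k\leq S/h$, (\ref{eq.min}) and (\ref{eq.major}) we obtain
\begin{equation}\label{eq.few}
\frac kd\leq\frac{e^{-s/2}S}{4W}<\frac{e^{-s/2}S}{2T_s}\leq\frac12 .
\end{equation}
The complex subspace
\[
E=\{v\in x^\perp:\partial_vP_i(x)=0\text{ for all }i\in I\}
\]
has dimension at least $d-k$. For a unit vector $v\in E$, consider the
points $x(t)=(x+tv)/\sqrt{1+|t|^2}$ of $\Sph$. Every $F\in\mathcal V$
satisfies $F(x(t))=F(x+tv)(1+|t|^2)^{-m}$, and so
\[
\partial_t\partial_{\bar t}F(x(t))\big|_{t=0}=H_xF(v)-mF(x).
\]
For $i\in I$, the definition of $E$ gives $\partial_tf_i(x(t))=0$ and
$\partial_t\partial_{\bar t}f_i(x(t))=-mf_i$ at $t=0$. For $i\notin I$,
both $\phi'$ and $\phi''$ vanish at $f_i/h$. Moreover,
$\partial_t\partial_{\bar t}\ln F\leq(\partial_t\partial_{\bar t}F)/F$ for
every smooth positive $F$. Since $\Psi(x(t),s)$ is minimal at $t=0$, we
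conclude that
\[
0\leq\partial_t\partial_{\bar t}\Psi(x(t),s)\big|_{t=0}
\leq\frac{H_xT_s(v)}{T_s}-m-mZ .
\]
Sum this over an orthonormal basis of $E$. The form $H_xT_s$ is positive
semidefinite, so its trace on $E$ is at most its trace on $x^\perp$. By
(\ref{eq.trace}),
\[
m(1+Z)(d-k)\leq md\Bigl(\frac{LT_s}{T_s}+1\Bigr).
\]
As $k/d\leq1/2$, this implies $LT_s/T_s\geq Z/2-k/d$. Now (\ref{eq.heat})
and (\ref{eq.few}) give
\[
\partial_s\Psi=\frac{LT_s}{T_s}+\frac{e^{-s/2}S}{2T_s}-\frac Z2
\geq\frac{e^{-s/2}S}{2T_s}-\frac kd>0 .
\]
If $s$ were positive, a slightly smaller value of $s$ would decrease
$\Psi$. Hence $s=0$.

{\bf Step 5: Removing the penalty.}
By (\ref{eq.min}) with $s=0$, for every $\beta>0$ there is a point
$x_\beta\in\Sph$ such that
\[
\frac{f_i(x_\beta)}{h(0)}\leq
1+\Bigl(\frac{\ln(2W/S_{\min})}{\beta}\Bigr)^{1/3}
\qquad\text{for all }i .
\]
A limit point of $x_\beta$ as $\beta\to\infty$ satisfies
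$f_i\leq h(0)=4W/d$ for all $i$.
\end{proof}

\subsection{Multiple Copies}

For the upper bound we need a family of vectors, of small total squared
norm, such that every $\xm$ has a large overlap with one of them. We give
two constructions. The first is the better one when $m\leq N$.

\begin{lemma}\label{lem.net}
There is an absolute constant $C$ with the following property. For every
positive semidefinite operator $A$ on $(\C^N)^{\otimes m}$ there is a finite
family of vectors $v_j$ with
$\sum_j\|v_j\|^2\leq CN\log(2m)\Tr A$ and
\[
\max_j|\ip{v_j}{\xm}|^2\geq\ev{\xm}{A}\qquad\text{for all }x\in\Sph .
\]
\end{lemma}

\begin{proof}
We may assume $A\neq0$. For $x\in\Sph$ let
\[
R_x=\{v:|\ip{v}{\xm}|^2\geq\ev{\xm}{A}\}.
\]
For fixed $v$, membership in $R_x$ is decided by the sign of a real
polynomial of degree at most $2m$ in the $2N$ real coordinates of $x$. If
the sets $R_x$ shatter $r\geq2N$ vectors, then (F4) gives
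$2^r\leq(8emr/N)^{2N}$. With $u=r/(2N)$ this says $2^u\leq16emu$, so
$u=O(\log2m)$. The sets $R_x$ therefore have Vapnik--Chervonenkis dimension
$O(N\log2m)$.

Let $v=A^{1/2}g$, with $g$ a standard complex Gaussian vector. Then
$|\ip{v}{\xm}|^2$ is exponentially distributed with mean $\ev{\xm}{A}$, or
is identically zero if that mean is zero. So every $R_x$ has probability
at least $1/e$. By (F4), some number $M=O(N\log2m)$ of independent samples
$v_j$ meet all the $R_x$ with probability at least $3/4$. By Markov's
inequality, $\sum_j\|v_j\|^2\leq2M\Tr A$ with probability at least $1/2$.
Some sample has both properties.
\end{proof}

\begin{lemma}\label{lem.repair}
There is an absolute constant $C$ such that, for all $n$ and $m$, some
finite family of vectors $v_j$ satisfies
$\sum_j\|v_j\|^2\leq CDN\log(2N)$ and $\max_j|\ip{v_j}{\xm}|\geq1$ for all
$x\in\Sph$.
\end{lemma}

\begin{proof}
On states taken up to phase, use the metric $(1-|\ip{u}{x}|^2)^{1/2}$. By
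(F3), a ball of radius $\rho\leq1$ has measure $\rho^{2d}$. Put
$\rho^2=1/(16mN)$, and let $Y$ be a maximal set of states at mutual
distances greater than $\rho$. The closed balls of radius $\rho$ about $Y$
cover $\Sph$, and those of radius $\rho/2$ are disjoint. Since
$D=\binom{m+d}{d}\geq(m/d)^d$,
\begin{equation}\label{eq.Y}
|Y|\leq(64mN)^d\leq(8N)^{2d}D .
\end{equation}

Fix $u\in Y$. The symmetric subspace is the orthogonal sum of spaces
$E_0,\ldots,E_m$, where $E_k$ is spanned by the symmetrized products of
$m-k$ factors $u$ and $k$ factors from $u^\perp$. We have
$\dim E_k=\binom{k+d-1}{k}\leq N^k$. Up to phase, a state in the ball about
$u$ has the form $x=au+bw$, where $w\perp u$ is a unit vector,
$0\leq b\leq\rho$, and $a=\sqrt{1-b^2}$. The component of $\xm$ in $E_k$ has
norm
\[
\binom mk^{1/2}a^{m-k}b^k\leq(16N)^{-k/2},
\]
and its component in $E_0$ has norm $a^m\geq1-m\rho^2\geq31/32$.

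Let $g$ be a standard complex Gaussian vector in the symmetric subspace,
with components $g_k\in E_k$. The variable
$R=\sum_{k\geq1}(16N)^{-k/2}\|g_k\|$ has mean at most
$\sum_{k\geq1}4^{-k}=1/3$, and it is independent of $g_0$. So with
probability at least $1/(2e)>1/6$ we have both $\|g_0\|\geq1$ and
$R\leq2/3$. In that case we say that $g$ {\em serves} $u$. As $E_0$ is
one-dimensional, every $x$ in the ball about $u$ then satisfies
\[
|\ip{g}{\xm}|\geq\tfrac{31}{32}-\tfrac23>\tfrac14 .
\]

Take $r=\lceil12d\ln(8N)\rceil$ independent copies of $g$. By (\ref{eq.Y}),
the expected number of $u\in Y$ served by none of them is at most
$e^{-r/6}|Y|\leq D$. For each such $u$, add the unit vector $u^{\otimes m}$
to the family. Its overlap with $\xm$ is at least $31/32$ throughout the
ball about $u$. Now every $\xm$ has overlap greater than $1/4$ with some
member of the family, and the expected total squared norm is at most
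$(r+1)D$. Choose an outcome that does not exceed the expectation, and
multiply all vectors by $4$.
\end{proof}

Write $K^+(n,m\mid y)$ for the maximum of $K(\kxm\mid y)$ over all pure
$n$-qubit states $\ket{x}$.

\begin{theorem}[Multiples]\label{theo.main}
For all $n,m\geq1$ and all strings $y$,
\[
\log D+n+K(nm\mid y)\;\lea\;K^+(n,m\mid y)\;\lea\;
\log D+n+K(n,m\mid y)+\Lambda ,
\]
where $nm$ is the product of $n$ and $m$. Moreover,
$K^+(n,m\mid y)\geq\log D+n-3$, whatever the reference machine.
\end{theorem}

\begin{proof}
For each program $p$ whose output $U(p,y)=\ket{z_p}$ has $nm$ qubits, put
\[
P_p(x)=2^{-l(p)/2}\ip{z_p}{\xm}.
\]
Let $\omega=\Tr\mu_{nm,y}$ be the sum of $2^{-l(p)}$ over these programs.
By (F3), $\sum_p\int|P_p|^2d\sigma\leq\omega/D$. Lemma~\ref{lem.small}
yields a state $\ket{x}$ such that, for all these $p$,
\[
2^{-l(p)}|\ip{z_p}{\xm}|^2\leq\frac{4\omega}{(N-1)D}\leq\frac{8\omega}{ND}.
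\]
Therefore $K(\kxm\mid y)\geq\log D+n-3-\log\omega$. Since $\omega\leq1$,
this proves the last assertion. The function $\ell\mapsto\Tr\mu_{\ell,y}$
is a semimeasure, lower semicomputable uniformly in $y$. So
$-\log\omega\gea K(nm\mid y)$ by (F1), which proves the left inequality.

For the right inequality, apply Lemma~\ref{lem.net} with $A=\Pi$ if
$m\leq N$, and Lemma~\ref{lem.repair} otherwise. For a suitable absolute
integer $C$, we obtain a finite family with
\[
\sum_j\|v_j\|^2\leq B:=CDN\lceil\log(2\min\{m,N\})\rceil,\qquad
\max_j|\ip{v_j}{\xm}|\geq1\quad\text{for all }x\in\Sph .
\]
By (F5), an elementary family with these properties can be computed from
$n$ and $m$. Lemma~\ref{lem.code}, applied to the vectors $v_j/\sqrt B$,
gives $K(\kxm\mid y)\lea K(n,m\mid y)+\log B$ for every $x$. Finally,
$\log B\eqa\log D+n+\Lambda$.
\end{proof}

For $y=(n,m)$ the two classical terms are $O(1)$, and we obtain
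(\ref{eq.new}). For $y=n$ both are $\eqa K(m\mid n)$.

\begin{corollary}
{\rm(i)} Over the pure $n$-qubit states,
$\max K(\ket{x}\mid n)\eqa2n$ and $\max K(\ket{x})\eqa2n+K(n)$.

{\rm(ii)} For fixed $m$, $K^+(n,m\mid n)=(m+1)n+O_m(1)$.

{\rm(iii)} For fixed $n$, $K^+(n,m\mid n)=(N-1)\log m+K(m)+O_n(1)$.

{\rm(iv)} For every $n$ there is an $n$-qubit state with
$K(\ket{x}\mid n)\eqa2Kg(\ket{x}\mid n)\eqa2n$. Hence the factor two in
Theorem~\ref{theo.two} is optimal.
\end{corollary}

\begin{proof}
For $m=1$ we have $D=N$ and $\Lambda=0$. For fixed $m$ we have
$\log D=mn+O_m(1)$, and for fixed $n$ we have
$\log D=(N-1)\log m+O_n(1)$. In both cases $\Lambda$ is bounded. This gives
(i)--(iii). For (iv), every standard basis state has a program of length
$\lea n$ given $n$, so $Kg(\ket{x}\mid n)\lea n$ for all $\ket{x}$. Apply
Theorem~\ref{theo.two} to a state with $K(\ket{x}\mid n)\geq2n-3$.
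\end{proof}

\subsection{Individual States and Cloning}

The overhead of about $n$ bits is also an upper bound state by state. The
proof applies Lemma~\ref{lem.net} to pieces of the universal matrix. We
truncate the matrix according to its trace, as in \cite{Ga01}, and cut it
into dyadic blocks, as in the logarithmic method of Bentley and Saxe
\cite{BS80}.

\begin{theorem}[Individual Copies]\label{theo.indiv}
Let $\ket{x}$ be a pure $n$-qubit state, let $m\geq1$, and put
$G=Kg(\kxm\mid n,m)$. Then
\[
G\leq K(\kxm\mid n,m)\lea G+n+\log\log2m+3\log(G+2).
\]
For all $n$ and $m$, some $\ket{x}$ has $K(\kxm\mid n,m)\gea G+n$.
\end{theorem}

\begin{proof}
The first inequality is part of Theorem~\ref{theo.two}. Let
$\mu=\mu_{nm,(n,m)}$ and $\omega=\Tr\mu$. Interpolate linearly between the
partial sums of $\mu$, starting from zero. This gives a nondecreasing
family of matrices $\mu(\tau)\leq\mu$ with $\Tr\mu(\tau)=\tau$, for
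$0\leq\tau<\omega$. For rational $\tau<\omega$ the matrix $\mu(\tau)$ is
elementary, and we can compute it by waiting until the trace of a partial
sum exceeds $\tau$. So we can enumerate the blocks
\[
A_{j,a}=\mu((a+1)2^{-j})-\mu(a2^{-j})\qquad
(j\geq1,\ a\geq0,\ (a+1)2^{-j}<\omega).
\]
For each $j$ there are at most $2^j$ blocks, each of trace $2^{-j}$.

Let $B=CN\lceil\log2m\rceil$, with $C$ an integer valid in
Lemma~\ref{lem.net}. By that lemma and (F5), for each block $A_{j,a}$ we can
compute an elementary family of total squared norm at most $B2^{-j}$ that
satisfies the overlap inequality of the lemma. Output its vectors divided
by $\sqrt{2j^2B}$. The total squared norm of the output is at most
$\sum_j1/(2j^2)<1$.

Put $k=\lceil G\rceil+1$, and let $\tau$ be the largest multiple of
$2^{-k}$ smaller than $\omega$. The positive semidefinite matrix
$\mu-\mu(\tau)$ has trace at most $2^{-k}\leq2^{-G-1}$. Hence
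$\ev{\xm}{\mu(\tau)}\geq2^{-G-1}$. The binary expansion of $\tau$ writes
$\mu(\tau)$ as a sum of at most $k$ blocks, all with $j\leq k$. One of them
has $\ev{\xm}{A_{j,a}}\geq2^{-G}/(2k)$. So some output vector $v$ satisfies
\[
|\ip{v}{\xm}|^2\geq\frac{2^{-G}}{4k^3B},
\]
and Lemma~\ref{lem.code} gives the upper bound.

The symmetric subspace has an elementary orthonormal basis computable from
$n$ and $m$. Its members have programs of length $\lea\log D$, so
$G\lea\log D$ for all $\ket{x}$. The last assertion now follows from
Theorem~\ref{theo.main}.
\end{proof}

\begin{remark}
In \cite{Vi01} the difference between the largest complexities of $m$
copies and of one copy is proposed as a measure of non-clonability. By
Theorem~\ref{theo.main},
\[
\log\frac DN\;\lea\;K^+(n,m\mid n,m)-K^+(n,1\mid n)\;\lea\;
\log\frac DN+\Lambda .
\]
Werner \cite{We98} showed that the optimal fidelity of a universal cloner
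producing $m$ copies from one is $N/D$. The proposed measure therefore
equals the negative logarithm of that fidelity, to within $\Lambda+O(1)$.
\end{remark}

\appendix[Standard Facts]

{\bf (F1) Coding theorem} \cite{LV97}.
If $w(u,y)\geq0$ is lower semicomputable and $\sum_uw(u,y)\leq1$ for all
$y$, then $K(u\mid y)\leq-\log w(u,y)+c_w$, where $c_w$ depends only on $w$
and the reference machine.

{\bf (F2) Carleman's inequality} \cite{HLP52}.
Nonnegative numbers $\nu_j$ satisfy
$\sum_j(\nu_1\cdots\nu_j)^{1/j}\leq e\sum_j\nu_j$.

{\bf (F3) Integration on the sphere} \cite[Section~1.4]{Ru80}.
Distinct monomials $x^\alpha$ are orthogonal in $L^2(\sigma)$, and
\[
\int|x^\alpha|^2\,d\sigma=
\frac{(N-1)!\,\alpha_1!\cdots\alpha_N!}{(N-1+|\alpha|)!}.
\]
Consequently $\int\ket{\xm}\bra{\xm}\,d\sigma=\Pi/D$. For a unit vector $u$
and $0\leq\rho\leq1$, the set where $|\ip{u}{x}|^2\geq1-\rho^2$ has measure
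$\rho^{2(N-1)}$.

{\bf (F4) Sign patterns and $\epsilon$-nets.}
If $r\geq q$, then $r$ real polynomials of degree at most $\Delta$
($\Delta\geq1$) in $q$ variables take at most $(8e\Delta r/q)^q$ sign
patterns in $\{-,0,+\}^r$. This is Warren's theorem \cite{Wa68} in the form
given in \cite{GJ95}. For every $\epsilon>0$ there is a $C_\epsilon$ with
the following property \cite{HW87,BEHW89}. Given a semialgebraic family of
sets of Vapnik--Chervonenkis dimension at most $V$ ($V\geq1$) and a Borel
probability measure, $\lceil C_\epsilon V\rceil$ independent samples meet
every member of measure at least $\epsilon$, with probability at least
$3/4$.

{\bf (F5) Real algebraic numbers} \cite{Ta51}.
First-order sentences about the ordered field of reals, with algebraic
parameters, are decidable, and have the same truth value over the real
algebraic numbers. Hence, if a finite family of vectors satisfies a
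first-order condition with algebraic parameters, so does an elementary
family of the same size. When the condition is given effectively for each
size, exhaustive search finds such a family.

\end{document}
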